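\documentclass[10pt, conference, onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\ee}{\textnormal{e}}
\newcommand{\ii}{\textnormal{i}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\begin{document}
\title{Using local Fourier analysis to find sharp error constants for the Courant element on structured grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local Fourier analysis has been used by S.~Takacs to bound the $L^2$-error of the
$H^1$-orthogonal projection into one dimensional finite element spaces. We determine the best
constant in this estimate for the Courant element on structured grids in two and more dimensions.

On the whole space, we obtain the constant from a scalar transcendental equation in two cases:
for the uniform triangulation of the plane generated by an arbitrary triangle, and for the
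standard (Kuhn) triangulation of the cubic grid in every dimension.

We then consider a rectangle with Dirichlet boundary conditions and any tensor-product grid with
spacings at most $h$, where each cell is cut along either of its diagonals. The best constant for
this class of grids is $0.4731\ldots h$. It is smaller than the Babu\v{s}ka--Aziz bound
$0.4929\ldots h$ and than the bounds given by interpolation estimates on single triangles.
\end{abstract}

\section{Introduction}

Let $\Pi$ be the $H^1$-orthogonal (Ritz) projection into a finite element space with grid
size~$h$. This paper is about the smallest constant $C$ in the estimate
\begin{equation}\label{eq:goal}
  \|u-\Pi u\|_{L^2}^2\le C h^2 |u|_{H^1}^2 .
\end{equation}
By duality, the same constant bounds the energy error of the Galerkin solution of $-\Delta w=f$
in terms of $\|f\|_{L^2}$. Its value is therefore needed in multigrid theory and in verified
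computing.

S.~Takacs~\cite{Takacs} studied~\eqref{eq:goal} on uniform grids in one dimension. He computed
two-grid constants by local Fourier analysis (LFA), cf.~\cite{Brandt}, and summed over the grid
levels. This gives $C=\frac43$ for the Courant element, $C=\frac85$ for quadratic splines and
$C=\frac25$ for quadratic finite elements. For two dimensions, he refers to an attempt in his
supplementary material. In one dimension, the sharp constants for these three discretizations
are known, and much is known for splines of higher degree and for tensor-product spaces,
cf.~\cite{NYK,SMS19,SMS20,YZ}.

For the Courant element on triangles, the explicit bounds known to us come from interpolation on
a single element. For right triangles with legs at most $h$, the argument of Babu\v{s}ka and
Aziz~\cite{BA} gives $\sqrt C\le0.4929\ldots$, a number determined by Kikuchi and Liu~\cite{KL}.
For isosceles right triangles, a formula of Kobayashi~\cite{Kob} gives $0.4916$, and the best
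interpolation constant on one such triangle is numerically about $0.489$, cf.~\cite{LK}. Bounds
for one given grid can be computed as in~\cite{LO}. The asymptotic $L^2$-error for a fixed smooth
function on uniform triangulations is studied in~\cite{PNU}. None of these results identifies
the best constant in~\eqref{eq:goal}.

In Sec.~\ref{sec:lfa}, we apply LFA to all harmonics of a frequency at once, so that nothing is
lost by a summation over grid levels. The limit of low frequencies then gives an explicit lower
bound for~$C$. In Sec.~\ref{sec:uniform}, we show that on the whole space this bound is the exact
constant for all uniform triangular grids and for the standard grid in any dimension $d\ge2$. For
the standard grid, $C=\omega_d^{-2}$, where $\omega_d\in(0,\pi)$ solves
\begin{equation}\label{eq:omegad}
  d\,\gamma(\omega)+2\Big(1-\frac1d\Big)\gamma\Big(\frac{\omega}{\sqrt2}\Big)=1,
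  \qquad \gamma(s):=1-\frac s2\cot\frac s2 .
\end{equation}
For example, $\omega_2^{-2}\approx0.2239$ and $\omega_3^{-2}\approx0.321$.

LFA sees neither boundaries nor irregularities of the grid. In Sec.~\ref{sec:rect}, we prove that
the value $\sqrt C=\omega_2^{-1}=0.4731\ldots$ is nevertheless valid for the Dirichlet problem on
a rectangle, for every tensor-product grid and every choice of diagonals, and that it is sharp
for this class of grids.

Two of our tools are borrowed. The splitting into classes of harmonics is standard in LFA and in
the theory of shift-invariant spaces, cf.~\cite{BDR}. The idea of adding local quadratic forms
whose sum vanishes, used in Sec.~\ref{sec:rect}, is known as the translation method in the theory
of composites, cf.~\cite{Milton}. All decimals in the proofs are rounded values of elementary
expressions.

\section{The Courant element and local Fourier analysis}\label{sec:lfa}

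Let $d\ge2$, and let $\ell_0,\ldots,\ell_d$ be vectors that span $\mathbb R^d$ and have sum zero.
They generate a lattice and a \emph{uniform grid}~$\mc T$. Its elements are the simplices with
vertices
\[
 y,\quad y+\ell_{i_1},\quad y+\ell_{i_1}+\ell_{i_2},\quad\ldots,\quad y+\ell_{i_1}+\cdots+\ell_{i_d},
\]
where $y$ is a lattice point and $(i_1,\ldots,i_d)$ is a permutation of $(1,\ldots,d)$. For $d=2$,
the $\ell_i$ are the edges of an arbitrary triangle. If $\ell_1,\ldots,\ell_d$ are $h$ times the
unit vectors, we speak of the \emph{standard grid} of size~$h$.

A function $e\in H^1(\mathbb R^d)$ is called an \emph{error} if $(\nabla e,\nabla\varphi)_{L^2}=0$
for all nodal basis functions $\varphi$ of the continuous, piecewise linear functions on~$\mc T$.
The difference $u-\Pi u$ is an error, its seminorm is at most $|u|_{H^1}$, and $\Pi$ annihilates
errors. So the best value of $Ch^2$ in~\eqref{eq:goal} is
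\[
  C(\mc T):=\sup\big\{\|e\|_{L^2}^2/|e|_{H^1}^2\;:\;e\ne0\mbox{ is an error}\big\}.
\]

We describe a frequency $\xi\in\mathbb R^d$ by the numbers $t_i:=\xi\cdot\ell_i$. Thus
$t=(t_0,\ldots,t_d)$ ranges over the hyperplane $\sum_i t_i=0$, and we write $Q(t):=|\xi|^2$. The
harmonics of $t$ are the points $t+k$, $k\in\Lambda$, where $\Lambda$ is the intersection of the
hyperplane with $2\pi\mathbb Z^{d+1}$. Let $r_{ij}$ have the entry $1$ at position $i$, the entry
$-1$ at position $j$, and zeros elsewhere. Then
\[
  Q(t)=-\sum_{i<j}a_{ij}t_it_j,\qquad a_{ij}:=Q(r_{ij})=H_{ij}^{-2},
\]
where $H_{ij}$ is the distance between consecutive grid hyperplanes parallel to all $\ell_l$ with
$l\ne i,j$. For $d=2$, the $H_{ij}$ are the heights of the triangle. The nodal basis function at
the origin is the box spline with directions $\ell_0,\ldots,\ell_d$, cf.~\cite{BHR}. Up to a
constant factor, its Fourier transform is
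\[
  \widehat\varphi(t)=\prod_{i=0}^d\frac{\sin(t_i/2)}{t_i/2}.
\]
We put $p:=\widehat\varphi^{\,2}$. If no $t_i$ lies in $2\pi\mathbb Z$, then
\begin{equation}\label{eq:p}
  \frac{p(t+k)}{p(t)}=\prod_{i=0}^d\frac{t_i^2}{(t_i+k_i)^2},\qquad
  \sum_{k\in\Lambda}p(t+k)(t_i+k_i)^2=4\sin^2\frac{t_i}2 .
\end{equation}
For the second identity, note that the $k_l$ with $l\ne i$ vary freely and that each of the
corresponding factors of $p$ sums to one. Throughout, $\kappa_n:=2\pi n$, and we use
\[
 \sum_{n\ne0}\kappa_n^{-2}=\frac1{12},\qquad \sum_{n\ne0}\kappa_n^{-4}=\frac1{720},\qquad
 \gamma(s)=\sum_{n\ne0}\frac{s^2}{\kappa_n^2-s^2}.
\]

\begin{lemma}\label{lem:lfa}
Let $\lambda>0$. Then $C(\mc T)\le1/\lambda$ holds if and only if
\begin{enumerate}
\item[(i)] $Q(k)\ge4\lambda$ for all $k\in\Lambda\setminus\{0\}$, and
\item[(ii)] for all $t$ with $Q(t)<\lambda$,
\[
  F(t):=\sum_{k\in\Lambda}p(t+k)\,\frac{Q(t+k)^2}{Q(t+k)-\lambda}\le0 .
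\]
\end{enumerate}
It suffices to check (ii) for almost all $t$.
\end{lemma}
\begin{IEEEproof}
We may admit complex valued errors. Let a subscript $k$ denote evaluation at $t+k$, and let
$b:=Q\widehat\varphi$. By periodization, $e$ is an error if and only if
$\sum_kb_k\widehat e_k=0$ for almost all $t$. Moreover, $|e|_{H^1}^2-\lambda\|e\|_{L^2}^2$ is a
positive multiple of the integral of
\begin{equation}\label{eq:fibre}
  \sum_k(Q_k-\lambda)|\widehat e_k|^2
\end{equation}
over a period cell.

If (i) fails for some $k$, then $Q_0,Q_k<\lambda$ for $t$ near $-k/2$. An error built from these
two harmonics makes~\eqref{eq:fibre} negative. So assume (i). Then $Q_0<\lambda$ implies
$Q_k>\lambda$ for all $k\ne0$, by the triangle inequality.

If $F(t)>0$ at one point, then a finite partial sum containing $k=0$ is positive on a small ball,
on which we may assume $b_0$ to be bounded away from zero. Let $B$ be this partial sum without
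the term $k=0$. On the ball, put $\widehat e_0:=-B/b_0$, and put $\widehat e_k:=b_k/(Q_k-\lambda)$
for the indices occurring in $B$. With $\widehat e:=0$ elsewhere, this defines an error, and
\eqref{eq:fibre} equals $B-(\lambda-Q_0)B^2/b_0^2<0$ on the ball.

Conversely, let $e$ be an error, $Q_0<\lambda$ and $F(t)\le0$. The Cauchy--Schwarz inequality gives
\[
 b_0^2|\widehat e_0|^2\le\sum_{k\ne0}\frac{b_k^2}{Q_k-\lambda}\,\sum_{k\ne0}(Q_k-\lambda)|\widehat e_k|^2
 \le\frac{b_0^2}{\lambda-Q_0}\sum_{k\ne0}(Q_k-\lambda)|\widehat e_k|^2 .
\]
Since $b_0\neq0$ almost everywhere, \eqref{eq:fibre} is nonnegative. If no harmonic satisfies
$Q_k<\lambda$, this is trivial.
\end{IEEEproof}

Next, we look at low frequencies. For $0<\omega\le\pi/\max H_{ij}$, let
\[
  L(\omega):=\max_{|\xi|=1}\ \sum_{0\le i<j\le d}
  \frac{(\xi\cdot\ell_i)^2(\xi\cdot\ell_j)^2}{H_{ij}^4}\,\gamma(\omega H_{ij}).
\]
This function is continuous and strictly increasing, and it tends to $0$ as $\omega\to0$. At the
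right end point it is at least $\gamma(\pi)=1$, as the choice $t=H_{ij}r_{ij}$ with the largest
$H_{ij}$ shows. So there is exactly one $\omega_*$ with $L(\omega_*)=1$.

\begin{lemma}\label{lem:lower}
Every uniform grid satisfies $C(\mc T)\ge\omega_*^{-2}$.
\end{lemma}
\begin{IEEEproof}
Let $C(\mc T)\le1/\lambda$ with $\lambda=\omega^2$. Condition (i) for $k=2\pi r_{ij}$ gives
$\omega H_{ij}\le\pi$. In (ii), we keep only the terms $k=0$ and $k=\kappa_nr_{ij}$. For
$Q(t)=1$, Fatou's lemma yields
\[
 0\ge\liminf_{\epsilon\to0}\frac{\lambda F(\epsilon t)}{\epsilon^4}
 \ge-1+\sum_{i<j}t_i^2t_j^2\sum_{n\ne0}\frac{\lambda a_{ij}^2}{a_{ij}\kappa_n^2-\lambda}
 =-1+\sum_{i<j}t_i^2t_j^2a_{ij}^2\gamma(\omega H_{ij}).
\]
Hence $L(\omega)\le1$, that is, $\omega\le\omega_*$.
\end{IEEEproof}

\section{The approximation error on uniform grids}\label{sec:uniform}

For the standard grid of size one, we have $Q(t)=\sum_{i\ge1}t_i^2$, $a_{0i}=1$ and $a_{ij}=2$
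for $1\le i<j$. The two inequalities
\begin{equation}\label{eq:diag}
  t_0^2\le d\,Q(t),\qquad 4\sum_{1\le i<j}t_i^2t_j^2\le2\Big(1-\frac1d\Big)Q(t)^2
\end{equation}
are equalities for $t_1=\cdots=t_d$. So $\omega_*$ is the number $\omega_d$ from~\eqref{eq:omegad}.

\begin{theorem}\label{thm:uniform}
We have $C(\mc T)=\omega_*^{-2}$ for every uniform grid in the plane, and for the standard grid
in every dimension $d\ge2$. In particular, $C(\mc T)=h^2/\omega_d^2$ for the standard grid of size
$h$, and $C(\mc T)=3h^2/(4\pi^2)$ for equilateral triangles with edge length $h$.
\end{theorem}

By Lemma~\ref{lem:lower}, it remains to verify (i) and (ii) for $\lambda=\omega_*^2$. This is done
in the following three subsections, where we assume that no $t_i$ lies in $2\pi\mathbb Z$.

For $d=2$ and $\{i,j,l\}=\{0,1,2\}$ with $j<l$, we use the functions $u_i(t):=t_jt_l$,
$\sigma_i(t):=\frac12(t_j-t_l)$ and $q(t):=\frac12\sum_it_i^2$. From $t_0+t_1+t_2=0$, we obtain
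\begin{equation}\label{eq:alg}
  q=-\sum_iu_i=t_i^2-u_i=\sigma_i^2+\frac34t_i^2,\qquad \sum_iu_i^2=q^2,\qquad \sum_i\sigma_i^2=\frac32q .
\end{equation}

\subsection{Equilateral triangles}\label{sub:equi}

We scale the heights to $\pi$ and take $\lambda=1$. We denote $Q$ and $F$ for this grid by
$Q^*=q/\pi^2$ and $F^*$. Condition (i) holds, and we will show $F^*\le0$. Since $\omega_*\le1$,
Lemmas~\ref{lem:lfa} and~\ref{lem:lower} then give $C(\mc T)=\omega_*=1$.

Let $v:=t/\pi$, $x:=q(v)<1$ and $z:=(v_0v_1v_2)^2$. In this subsection, $u_i$ and $\sigma_i$ are
evaluated at $v$. The scaled harmonics are $\tau=v+2n$, where $n\in\mathbb Z^3$ has sum zero.
By~\eqref{eq:p} and~\eqref{eq:alg},
\begin{equation}\label{eq:Fstar}
  \frac{F^*(t)}{p(t)}=-\frac{x^2}{1-x}+z\sum_{n\ne0}\sum_{i=0}^2\frac1{\tau_i^2\,(q(\tau)-1)} .
\end{equation}
We split the pairs $(n,i)$ into three groups.

\emph{The pairs with $n_i=0$.} They contribute $\sum_iu_i^2\sum_{m\ge1}S_m(\sigma_i)$
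to~\eqref{eq:Fstar}, where
\[
  S_m(\sigma):=\frac1{4m^2+x-1+4m\sigma}+\frac1{4m^2+x-1-4m\sigma}.
\]
We have $S_m(\sigma_i)\le S_m(\sqrt x)$, and for $m=1$, more precisely,
\[
 \frac{S_1(\sqrt x)}{S_1(\sigma_i)}=1+\frac{12v_i^2}{(1-x)(9-x)}\ge1+\frac{4v_i^2}{3(1-x)} .
\]
The sum $\sum_{m\ge1}S_m(\sqrt x)=\sum_{m\ne0}((2m+\sqrt x)^2-1)^{-1}$ telescopes to $1/(1-x)$. As
$u_i^2v_i^2=z$, this group contributes at most
\begin{equation}\label{eq:group1}
  \frac{x^2}{1-x}-\frac43\,\frac{zS}{1-x},\qquad\mbox{where}\quad
  S:=\sum_iS_1(\sigma_i)\ge\frac2{3+x}\sum_i(1+\sigma_i^2)\ge2 .
\end{equation}

For the other two groups, we use that for real $\mu\ge2$
\begin{equation}\label{eq:pair}
  \Big(1-\frac34v_i^2\Big)\Big(\frac1{(\mu+v_i)^2}+\frac1{(\mu-v_i)^2}\Big)\le\frac2{\mu^2}.
\end{equation}
This follows from $(1-3s)(1+s)\le(1-s)^2$ with $s=v_i^2/\mu^2$.

\emph{The remaining pairs in which $n$ is a permutation of $(0,1,-1)$.} If $n_i=0$ and
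$n_j=-n_l=\pm1$, then $|\tau_j|$ and $|\tau_l|$ are the numbers $\frac12(\mu+v_i)$ and
$\frac12(\mu-v_i)$ with $\mu=2(2\pm\sigma_i)$. From $1-x\le(1-\sigma_i^2)(1-\frac34v_i^2)$
and~\eqref{eq:pair}, we get
\[
  (1-x)(\tau_j^{-2}+\tau_l^{-2})\le\frac{2(1-\sigma_i^2)}{(2\pm\sigma_i)^2}\le\frac23 .
\]
So this group contributes at most $\frac23zS/(1-x)$.

\emph{All other pairs.} Fix $i$ and $n_i\ne0$. Then $q(\tau)-1=(\sigma_i+m)^2+c$, where
$c=\frac34\tau_i^2-1$ and $m=n_j-n_l$ has the parity of $n_i$. We first sum $1/(q(\tau)-1)$
over $m$.

If $|n_i|=1$, only $|m|\ge3$ is left. For $m=\pm3$, both denominators are at least
$(\sqrt{12}-1)^2-1>5$, and one of them is at least $8$. For $|m|\ge5$, we replace $c$ by $-1$
and obtain a telescoping sum with value $4/(16-\sigma_i^2)$. The total is at most
$\frac15+\frac18+\frac4{15}<0.6$.

If $|n_i|\ge2$, then $c\ge(\sqrt3|n_i|-1)^2-1\ge(3-\sqrt3)n_i^2$, and the sum is
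\[
 \frac{\pi}{2\sqrt c}\,\frac{\sinh(\pi\sqrt c)}{\cosh(\pi\sqrt c)\pm\cos(\pi\sigma_i)}
 \le\frac\pi{2\sqrt c}\coth\frac{\pi\sqrt c}2<\frac{1.4}{|n_i|}.
\]
Now we combine $n_i$ and $-n_i$, using $1-x\le1-\frac34v_i^2$ and~\eqref{eq:pair} with
$\mu=2|n_i|$. The third group contributes at most
\[
  \frac{3z}{1-x}\Big(0.3+0.7\sum_{m\ge2}m^{-3}\Big)<\frac43\,\frac z{1-x}\le\frac23\,\frac{zS}{1-x}.
\]
Adding the last two groups to~\eqref{eq:group1}, we obtain $F^*(t)\le0$.

\subsection{General triangles}

We scale the grid such that $\omega_*=1$, take $\lambda=1$, and compare with the grid of
Sec.~\ref{sub:equi}. The heights are at most $\pi$, so $\delta_i:=a_{jl}-\pi^{-2}\ge0$. Let
$D:=Q-Q^*=-\sum_i\delta_iu_i$. With $\Psi(s):=s^2/(s-1)=s+1+1/(s-1)$, we have
$a^2\gamma(a^{-1/2})=\sum_{n\ne0}\kappa_n^{-4}\Psi(a\kappa_n^2)$. Hence
\[
 a_{jl}^2\gamma(H_{jl})=\frac1{\pi^4}+\frac{\delta_i}{12}-\sum_{n\ne0}\eta_{i,n},\qquad
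 \eta_{i,n}:=\frac{\delta_i\kappa_n^2}{\kappa_n^4N_n(N_n+\delta_i\kappa_n^2)},\qquad N_n:=4n^2-1 .
\]
Define the quartic forms
\[
  W:=Q^2-(Q^*)^2,\qquad E:=\frac1{12}\sum_i\delta_iu_i^2,\qquad J:=\sum_i\sum_{n\ne0}\eta_{i,n}u_i^2 .
\]
Since $12\sum_{n\ne0}(\kappa_nN_n)^{-2}<0.07$, we have $J\le0.07E$. By~\eqref{eq:alg}, the
condition $L(1)=1$ implies
\begin{equation}\label{eq:W}
  W\ge E-J\ge0.93E\ge0\qquad\mbox{for all }t.
\end{equation}
So $D$ is positive semidefinite. In particular, (i) carries over from $Q^*$ to $Q$.

Now let $Q(t)<1$, $x:=Q^*(t)=q/\pi^2<1$ and $y:=x/(1-x)$. Forms without a subscript are evaluated
at $t$, and a subscript $k$ denotes evaluation at $t+k$. We have $(F-F^*)/p=T_1-T_2-T_3$ with
\[
 T_1:=\sum_{k\ne0}\frac{p_k}pD_k,\qquad T_2:=\sum_{m\ge2}(Q^m-x^m),\qquad
 T_3:=\sum_{k\ne0}\frac{p_k}p\,\frac{D_k}{(Q_k^*-1)(Q_k-1)} .
\]

\emph{The term $T_1$.} Let $\Sigma:=1/\widehat\varphi(t)$. The product formula for the sine gives
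\[
  \frac1\Sigma=\prod_i\prod_{n\ge1}\Big(1-\frac{t_i^2}{\kappa_n^2}\Big)\ge1-\frac q{12}\ge1-\gamma(\sqrt q).
\]
From $2u_i=t_i^2-t_j^2-t_l^2$ and~\eqref{eq:p}, we obtain
\[
 \sum_k\frac{p_k}p\,u_i(t+k)=4\Sigma^2\sin\frac{t_j}2\sin\frac{t_l}2\cos\frac{t_i}2=\Sigma\,u_i\,(1-\gamma(t_i)).
\]
Consequently,
\[
  T_1=\big(\Sigma(1-\gamma(\sqrt q))-1\big)D+\Sigma\sum_i\delta_iu_i\big(\gamma(t_i)-\gamma(\sqrt q)\big),
\]
and the first summand is not positive. As $t_i^2-q=u_i$, we have
$\gamma(t_i)-\gamma(\sqrt q)=u_iG_i$, where, using $t_i^2\le\frac43q$ and $\pi^2<10$,
\[
 G_i:=\sum_{n\ne0}\frac{\kappa_n^2}{(\kappa_n^2-t_i^2)(\kappa_n^2-q)}
 \le\sum_{n\ne0}\frac1{\kappa_n^2-\frac73q}\le\frac1{12}\Big(1+\frac{7x/18}{1-7x/12}\Big).
\]
Together with $1/\Sigma\ge1-5x/6$, this yields
\begin{equation}\label{eq:T1}
 T_1\le\frac{1-7x/36}{(1-5x/6)(1-7x/12)}\,E\le\frac{1+x/4}{1-x}\,E=\Big(1+\frac54y\Big)E .
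\end{equation}
The second inequality is equivalent to $x(8-18x+35x^2)E\ge0$, which is true.

\emph{The term $T_2$.} By convexity, $Q^m-x^m\ge\frac m2x^{m-2}W$. Therefore
\begin{equation}\label{eq:T2}
  T_2\ge\Big(1+\frac32y\Big)W .
\end{equation}

\emph{The term $T_3$.} All summands are nonnegative. We keep those with $k=\pm\kappa_nr_{jl}$ and
bound the arithmetic mean of each such pair from below by its geometric mean. We have
\[
 \frac{\sqrt{p_kp_{-k}}}p=\frac{u_i^2}{(\kappa_n^2-t_j^2)(\kappa_n^2-t_l^2)}\ge\frac{u_i^2}{\kappa_n^4},\qquad
 \sqrt{D_kD_{-k}}\ge\delta_i\kappa_n^2-D,
\]
the latter by the Cauchy--Schwarz inequality for $D$. The geometric means of $Q^*_{\pm k}-1$ and
of $Q_{\pm k}-1$ are at most their arithmetic means. As $N_n\ge3$, the mean of the pair is at least
\[
 \frac{u_i^2\,(\delta_i\kappa_n^2-D)}{\kappa_n^4(N_n+x)(N_n+\delta_i\kappa_n^2+x+D)}
 \ge u_i^2\Big(\Big(1-\frac{2x}3\Big)\eta_{i,n}-\frac{2D}{9\kappa_n^4}\Big).
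\]
We sum over $i$ and $n\ne0$, and use $2xD\le W$ and $J\le\frac7{93}W$:
\begin{equation}\label{eq:T3}
  T_3\ge\Big(1-\frac{2x}3\Big)J-\frac{\pi^4x^2D}{3240}\ge J-0.07\,yW .
\end{equation}

From \eqref{eq:W}--\eqref{eq:T3}, we conclude
\[
  T_1-T_2-T_3\le(E-J-W)+\Big(\frac{1.25}{0.93}-1.5+0.07\Big)yW\le0 .
\]
So $F\le F^*\le0$, and Theorem~\ref{thm:uniform} is proved for $d=2$.

\subsection{The standard grid in three and more dimensions}

Let $d\ge3$, $h=1$ and $\lambda=\omega_d^2$. We split $\gamma(s)=s^2/12+\tilde\gamma(s)$.
Then~\eqref{eq:omegad} reads
\[
  \frac\lambda{12}\Big(d+1-\frac1d\Big)=1-\vartheta,\qquad
  \vartheta:=d\,\tilde\gamma(\omega_d)+2\Big(1-\frac1d\Big)\tilde\gamma\Big(\frac{\omega_d}{\sqrt2}\Big)>0 .
\]
Hence $\lambda\le\frac{36}{11}$, $d\lambda\le12$ and $(d+1)\lambda/12\le\frac{12}{11}$. In
particular, (i) holds. For $s^2\le\frac{36}{11}$, we have
$\tilde\gamma(s)\le s^4/(720(1-s^2/4\pi^2))\le0.06\,s^2/12$, so $\vartheta\le0.06$.

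Let $x:=Q(t)/\lambda<1$ and $y:=x/(1-x)$. By~\eqref{eq:diag},
\[
  \frac{|t_0|}{2\pi}\le0.552\sqrt x,\qquad \frac{|t_i|}{2\pi}\le0.288\sqrt x\quad(i\ge1).
\]
With $g_k:=Q_k/(Q_k-\lambda)$, condition (ii) becomes
\begin{equation}\label{eq:kuhn}
  \sum_{k\ne0}\frac{p_k}pQ_k+\lambda\sum_{k\ne0}\frac{p_k}pg_k\le(1+y)\frac{Q^2}\lambda .
\end{equation}

\emph{The first sum.} By~\eqref{eq:p}, it equals $\sum_{i\ge1}t_i^2(P_i-1)$, where
$P_i:=\prod_{l\ne i}\prod_{n\ne0}(1-t_l^2/\kappa_n^2)^{-1}$ and $l=0$ is included. The numbers
$t_l^2/\kappa_n^2$ in this product are at most $\zeta:=0.305x$, and their sum is
$A_i:=\frac1{12}\sum_{l\ne i}t_l^2\le\frac{12}{11}x$. By convexity of $-\log(1-s)$, we have
$P_i\le(1-\zeta)^{-A_i/\zeta}$. In the binomial series of this bound, the ratio of the terms of
order $m+1$ and $m\ge1$ is $(A_i+m\zeta)/(m+1)\le0.7x$. So $P_i-1\le(1+0.7y)A_i$.
By~\eqref{eq:diag}, $\sum_{i\ge1}t_i^2A_i\le(1-\vartheta)Q^2/\lambda$. The first sum is therefore
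at most
\begin{equation}\label{eq:U1}
   (1-\vartheta)(1+0.7y)\,Q^2/\lambda .
\end{equation}

\emph{The second sum, for $k$ with two nonzero entries.} For any $k\neq0$, let
$\nu:=\lambda/Q(k)\le0.083$. Dropping $Q(t)$ from the expansion of $Q(t\pm k)$, we obtain
\begin{equation}\label{eq:g}
  g_{\pm k}\le\frac1{1-\nu}\Big(1-\nu\frac{\pm\mu_3\sqrt x}{1\pm\mu_3\sqrt x}\Big)\le1.25
\end{equation}
for some $\mu_3$ with $|\mu_3|\le2\sqrt\nu/(1-\nu)\le0.63$. So, for $k=\kappa_nr_{ij}$ with $i<j$,
the terms belonging to $\pm k$ are at most
\[
  \frac{\lambda t_i^2t_j^2}{\kappa_n^4(1-\nu)}\,\phi(\pm\sqrt x),\qquad
  \phi(s):=\frac1{(1+\mu_1s)^2(1+\mu_2s)^2}\Big(1-\nu\frac{\mu_3s}{1+\mu_3s}\Big),
\]
where $|\mu_1|\le0.552$ and $|\mu_2|\le0.288$. The Taylor coefficients of $(1+\mu_1s)^{-2}$ have
modulus at most $1.104$. For the other two factors, the moduli of the coefficients sum to at most
$1.973$ and $1.142$. So all coefficients of $\phi$ are at most $2.5$, and
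$\frac12(\phi(\sqrt x)+\phi(-\sqrt x))\le1+2.5y$. Moreover,
\[
 \sum_{n\ne0}\frac{\lambda}{\kappa_n^4(1-\nu)}=\frac{a_{ij}^2}{\lambda}\,\tilde\gamma(\omega_dH_{ij}).
\]
Again by~\eqref{eq:diag}, these terms sum to at most
\begin{equation}\label{eq:U2}
   \vartheta\,(1+2.5y)\,Q^2/\lambda .
\end{equation}

\emph{The second sum, for all other $k$.} Let $\mu:=\frac{11}{36}Q\le x$. Since
$4\sin^2(s/2)\ge s^2-s^4/12$ and $t_i^2\le\frac{36}{11}$ for $i\ge1$,
\[
  B:=\sum_{i\ge1}\sum_{n\ne0}\frac{t_i^2}{(t_i+\kappa_n)^2}
   =\sum_{i\ge1}\Big(\frac{t_i^2}{4\sin^2(t_i/2)}-1\Big)\le\frac{11}{96}Q=\frac38\mu .
\]
A vector $k$ is determined by $k_1,\ldots,k_d$. If $k_0\ne0$, at least two of these are nonzero,
and $t_0^2/(t_0+k_0)^2\le1.52x$. If $k_0=0$, at least three are nonzero. By~\eqref{eq:p}, the sum
of $p_k/p$ over these $k$ is at most
\[
  1.52x\,(\ee^B-1-B)+\big(\ee^B-1-B-\tfrac12B^2\big)\le1.52x\cdot0.08\mu^2+0.01\mu^3\le0.132\,x\mu^2 .
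\]
By~\eqref{eq:g} and $\lambda\mu^2\le Q^2/\lambda$, these terms contribute at most
$0.17\,yQ^2/\lambda$.

We add this bound to~\eqref{eq:U1} and~\eqref{eq:U2}. Since
$0.7(1-\vartheta)+2.5\vartheta+0.17<1$, we obtain~\eqref{eq:kuhn}. This completes the proof of
Theorem~\ref{thm:uniform}.

\section{The approximation error on a rectangle}\label{sec:rect}

Let $\Omega$ be a rectangle with a tensor-product grid, not necessarily equidistant, whose
spacings are at most $h$. Each cell is cut along one of its diagonals, chosen independently of
the other cells. Let $V_h\subset H_0^1(\Omega)$ be the space of the Courant element, let $\Pi$ be
the projection into $V_h$ that is orthogonal for $(\nabla\cdot,\nabla\cdot)_{L^2}$, and let $I$ be
the nodal interpolation operator.

\begin{theorem}\label{thm:rect}
For all $u\in H_0^1(\Omega)$ and all $w\in H^2(\Omega)\cap H_0^1(\Omega)$,
\begin{equation}\label{eq:rect}
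  \|u-\Pi u\|_{L^2}\le\frac h{\omega_2}|u-\Pi u|_{H^1}\le\frac h{\omega_2}|u|_{H^1},\qquad
  |w-Iw|_{H^1}\le\frac h{\omega_2}\|\Delta w\|_{L^2}.
\end{equation}
The number $1/\omega_2=0.4731\ldots$ is best possible: for the standard grids on the unit square,
the smallest constant $C$ in~\eqref{eq:goal} tends to $\omega_2^{-2}$ as $h\to0$.
\end{theorem}

We prove an inequality on one cell that contains additional terms, which cancel in the sum over
all cells. They are chosen such that the worst function of low frequency gives equality.

\subsection{An estimate on one cell}

Let $\omega:=\omega_2$, $\lambda:=\omega^2$ and $g:=\gamma(\omega/\sqrt2)$. By~\eqref{eq:omegad},
\[
  2\gamma(\omega)+g=1,\qquad 4.46<\lambda<4.47,\qquad 0.193<g<0.194 .
\]
From now on, $x$ and $y$ are the coordinates on $K:=(-\frac12,\frac12)^2$, and $\ip{\cdot,\cdot}$
is the $L^2$-product in the variable $x$ alone. For $|x|\le\frac12$, define
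\[
 c_s(x):=\frac{s\cos(sx)}{2\sin(s/2)}-1=-\sum_{n\ne0}\frac{s^2\,\ee^{\ii\kappa_n(x-1/2)}}{\kappa_n^2-s^2},\qquad
 \chi(x):=6\Big(\frac14-x^2\Big)=1-\sum_{n\ne0}\frac{12\,\ee^{\ii\kappa_n(x-1/2)}}{\kappa_n^2}.
\]
The function $c_s$ is even and has mean zero. It satisfies $c_s''=-s^2(1+c_s)$ and
$c_s(\pm\frac12)=-\gamma(s)$. We put
\[
 a:=c_\omega,\quad b:=c_{\omega/\sqrt2},\quad \rho:=2ga+(1-g)b,\quad
 \alpha:=\frac1{\ip{\chi,1+2a-b}},\quad \beta:=\frac{1+g}{\ip{\chi,1+b}} .
\]
The Fourier series show that $\ip{\chi,b}\ge0$, $\ip{\chi,\rho}\ge0$,
$\ip{\chi,2a-b}\ge\lambda/40$ and $\|c_s\|\le s^2/(\sqrt{720}\,(1-s^2/4\pi^2))$. Hence
\begin{equation}\label{eq:numbers}
 \|a\|\le0.188,\quad\|b\|\le0.089,\quad\|\rho\|\le0.145,\quad 0<\alpha\le0.9,\quad0<\beta\le1.194 .
\end{equation}
For $w\in H^2(K)$, let
\[
  \psi(y):=\alpha\ip{12x,w_x}\ip{\rho,w_y}-\beta\ip{12x,w_y}\ip{b,w_x},\qquad
  \mc N_1:=2\psi(\tfrac12)-2\psi(-\tfrac12),
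\]
and let $\mc N_2$ be the same expression with $x$ and $y$ interchanged. With norms in $L^2(K)$, we
define the quadratic forms
\begin{gather*}
 X:=\|w_{xx}\|^2,\quad Y:=\|w_{yy}\|^2,\quad M:=\|w_{xy}\|^2,\quad
 E_1:=\lambda\|(w-Iw)_x\|^2,\quad E_2:=\lambda\|(w-Iw)_y\|^2,\\
 Z:=2M-2g\int_K(w_{xx}w_{yy}-w_{xy}^2)+\mc N_1+\mc N_2 .
\end{gather*}

\begin{lemma}\label{lem:cell}
For either diagonal, all $w\in H^2(K)$ and all $\mu\ge1$, we have
$\mu E_1+E_2\le\mu^2X+Y+\mu Z$.
\end{lemma}
\begin{IEEEproof}
The form $Z$ is invariant under the symmetries of $K$. So we may assume that the diagonal is
$x=y$. Let $m=m(w):=\int_Kw_{xy}$ and $\mc R:=X+Y+Z-E_1-E_2$.

\emph{Step 1: a lower bound for $Z$.} Let $\check\rho$ and $\check b$ be the odd primitives of
$\rho$ and $b$. They vanish at $\pm\frac12$, and their norms are at most $\|\rho\|/2\pi$ and
$\|b\|/2\pi$. Integration by parts in $x$ gives
\[
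 \psi'=\alpha\ip{\chi,w_{xx}}\ip{\rho,w_{yy}}+\beta\ip{\check b,w_{xx}}\ip{12x,w_{yy}}
  -\beta\ip{\chi,w_{xy}}\ip{b,w_{xy}}-\alpha\ip{12x,w_{xy}}\ip{\check\rho,w_{xy}} .
\]
By~\eqref{eq:numbers}, $\|\chi\|^2=\frac65$ and $\|12x\|^2=12$, these four bilinear forms have
norms at most $0.143$, $0.059$, $0.117$ and $0.073$. The first and third depend only on the even
parts of their arguments, and the other two only on the odd parts. So the last two terms together
are at least $-0.117\ip{w_{xy},w_{xy}}$.

To the first two terms we add $-\frac g2\ip{w_{xx},w_{yy}}$. On odd functions, the resulting form
has norm at most $0.097+0.059$. For even functions, note that unit vectors $f_1,f_2,f$ with
$\ip{f_1,f_2}\ge0$ satisfy $-2\ip{f_1,f}\ip{f_2,f}\le\frac12\|f_1-f_2\|^2\le1$. Therefore
\[
  \big\|-\epsilon f+\delta\ip{f_1,f}f_2\big\|^2\le\epsilon^2+\epsilon\delta+\delta^2<0.21^2
  \qquad\mbox{for }0\le\epsilon\le0.097,\ 0\le\delta\le0.143 .
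\]
We apply this with $f_1=\chi/\|\chi\|$ and $f_2=\rho/\|\rho\|$. So the resulting form has norm at
most $0.21$. Integrating over $y$, we obtain
$\mc N_1-g\int_Kw_{xx}w_{yy}\ge-0.42\sqrt{XY}-0.234M$. The same holds for $\mc N_2$, and thus
\begin{equation}\label{eq:Z}
  Z\ge1.9M-0.84\sqrt{XY}.
\end{equation}

\emph{Step 2: functions with $m=0$.} In this case $Iw$ is affine. Let $f:=(w-Iw)_x$. Its mean
$\bar f(y)$ with respect to $x$ vanishes at $y=\pm\frac12$. The Poincar\'e inequality in $x$ for
$f-\bar f$ and the Friedrichs inequality in $y$ for $\bar f$ give $\|f\|^2\le(X+M)/\pi^2$. The same
argument applies to $(w-Iw)_y$. As $\lambda/\pi^2<0.453$, we conclude from~\eqref{eq:Z} that
\begin{equation}\label{eq:gap}
  \mc R\ge0.547(X+Y)-0.84\sqrt{XY}\ge0.42^2\,Y\qquad\mbox{if }m=0 .
\end{equation}
For general $w$, we apply the bound for $f$ to $w-mxy$ and use $\|(xy-I(xy))_x\|^2=\frac16$ and
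$m^2\le M$. This gives
\begin{equation}\label{eq:E1}
  E_1\le2\lambda\Big(\frac{X+M-m^2}{\pi^2}+\frac{m^2}6\Big)\le0.91X+1.49M .
\end{equation}

\emph{Step 3: a function in the kernel of $\mc R$.} Let $A''=a$, $B''(s)=b(|s|-\frac12)$ and
\[
  z(x,y):=\tfrac12(x+y)^2+2A(x)+2A(y)-B(x-y).
\]
With $\tilde b:=B''(x-y)$, its second derivatives are the Lipschitz functions
\[
  z_{xx}=1+2a(x)-\tilde b,\qquad z_{yy}=1+2a(y)-\tilde b,\qquad z_{xy}=1+\tilde b .
\]
For fixed $y$, the function $\tilde b$ is a periodic shift of $b$. So $m(z)=1$ and
$\|z_{yy}\|\le1+2\|a\|+\|b\|\le1.5$. The differential equations for $a$ and $b$ show that all
second derivatives of $\Delta z+\lambda z$ vanish on both triangles. Since $\Delta z$ has the same
value at the four corners, it follows that $\lambda\nabla(z-Iz)=-\nabla\Delta z$.

We claim that the symmetric bilinear form belonging to $\mc R$ satisfies $\mc R(z,w)=0$ for all
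$w$. The matrix
\[
 \mc M:=\begin{pmatrix}z_{xx}-gz_{yy}&(1+g)z_{xy}\\(1+g)z_{xy}&z_{yy}-gz_{xx}\end{pmatrix}
\]
has divergence $\nabla\Delta z$. With the outer normal $\mathbf n$, integration by parts yields
\begin{equation}\label{eq:polar}
 \mc R(z,w)=\int_{\partial K}\mc M\mathbf n\cdot\nabla w+\mc N_1(z,w)+\mc N_2(z,w)-\int_K\nabla\Delta z\cdot\nabla Iw .
\end{equation}
On $y=\pm\frac12$, we have $\tilde b=b(x)$. There, $\mc M_{12}=(1+g)(1+b)$ and, due to
$2\gamma(\omega)+g=1$, $\mc M_{22}=-\rho$. On these edges, $z_x$ and $z_y$ are odd in $x$ up to
constants, so $\ip{\rho,z_y}=\ip{b,z_x}=0$. By the choice of $\alpha$ and $\beta$, also
$\alpha\ip{12x,z_x}=1$ and $\beta\ip{12x,z_y}=1+g$. Hence
\[
  \mc N_1(z,w)=\big[\ip{\rho,w_y}-(1+g)\ip{b,w_x}\big]_{y=-1/2}^{y=1/2}.
\]
Adding the integral over the horizontal edges leaves $(1+g)m$. The same holds for $\mc N_2$ and
the vertical edges.

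The mean of $\Delta z$ is $2(1-\gamma(\omega))$ on each side of $K$ and $2(1+g)$ on the diagonal.
So the integral of $\nabla\Delta z$ is $2(\gamma(\omega)+g)(-1,1)$ over the triangle $x>y$, and the
opposite vector over the triangle $x<y$. The value of $\nabla Iw$ on the first triangle minus its
value on the second is $m(-1,1)$. Thus~\eqref{eq:polar} equals
$2(1+g)m-4(\gamma(\omega)+g)m=0$, as claimed.

\emph{Step 4: conclusion.} By Step 3, $\mc R(w)=\mc R(w-mz)$, and~\eqref{eq:gap} applies to
$w-mz$. Therefore $\mc R\ge0$ and $\sqrt{\mc R}\ge0.42(\sqrt Y-1.5\sqrt M)$ for all $w$. With
$s:=\mu-1\ge0$, \eqref{eq:Z} and~\eqref{eq:E1}, we obtain
\begin{align*}
 \mu^2X+Y+\mu Z-\mu E_1-E_2&=\mc R+s^2X+s(2X+Z-E_1)\\
  &\ge s\big(2\sqrt{X\mc R}+2X+Z-E_1\big)\\
  &\ge s\big(1.09X+0.41M-1.26\sqrt{XM}\big).
\end{align*}
This is nonnegative, because $1.26^2<4\cdot1.09\cdot0.41$.
\end{IEEEproof}

\subsection{Summation over the cells}

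\begin{IEEEproof}[Proof of Theorem~\ref{thm:rect}]
Consider a cell $K'$ with side lengths $h_1\le h_2\le h$ in the $x$- and $y$-direction; the case
$h_2\le h_1$ is symmetric. We apply Lemma~\ref{lem:cell} with $\mu=h_2^2/h_1^2$ to the pull-back
of $w$ to $K$ and multiply by $h_1/h_2^3$. This gives
\[
 \frac\lambda{h^2}|w-Iw|_{H^1(K')}^2\le\int_{K'}\Big((\Delta w)^2-2(1+g)(w_{xx}w_{yy}-w_{xy}^2)\Big)
   +\frac{\mc N_1+\mc N_2}{h_1h_2}.
\]
The last term is a sum of four edge terms. Each is bilinear in the tangential and the normal
derivative, so the factor $1/(h_1h_2)$ cancels the scaling of these derivatives. An edge term
therefore depends only on the trace of $\nabla w$ on that edge, and two neighboring cells
contribute it with opposite signs. On $\partial\Omega$ it vanishes, since the tangential
derivative does. Moreover, $\int_\Omega(w_{xx}w_{yy}-w_{xy}^2)=0$, as the sine expansion of $w$
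shows. Summation over the cells proves the last estimate in~\eqref{eq:rect}.

For $e:=u-\Pi u$, let $w\in H^2(\Omega)\cap H_0^1(\Omega)$ solve $-\Delta w=e$. Then
$\|e\|_{L^2}^2=(\nabla e,\nabla(w-Iw))_{L^2}\le(h/\omega_2)|e|_{H^1}\|e\|_{L^2}$. This proves the
other estimates in~\eqref{eq:rect}.

Finally, assume that~\eqref{eq:goal} holds with a constant $C$ for the standard grids on the unit
square along a sequence $h\to0$. After scaling and translation, it holds with $h=1$ on squares
that exhaust the plane. Let $w\in C_0^\infty(\mathbb R^2)$, and let $\Pi$ belong to such a square
containing the support of $w$. Applying~\eqref{eq:goal} to $w-\Pi w$, we get
\[
 |w-\Pi w|_{H^1}^2=(-\Delta w,w-\Pi w)_{L^2}\le\sqrt C\,\|\Delta w\|_{L^2}|w-\Pi w|_{H^1}.
\]
We extend $\Pi w$ by zero. Every error $e$ on the standard grid $\mc T$ of the plane then satisfies
\[
 (e,-\Delta w)_{L^2}=(\nabla e,\nabla(w-\Pi w))_{L^2}\le\sqrt C\,|e|_{H^1}\|\Delta w\|_{L^2}.
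\]
The functions $\Delta w$ are dense in $L^2(\mathbb R^2)$. So $C\ge C(\mc T)\ge\omega_2^{-2}$ by
Lemma~\ref{lem:lower}.
\end{IEEEproof}

\section{Concluding remarks}

On the grids of Theorem~\ref{thm:uniform}, the limit of low frequencies determines the best
constant. This is not true for all uniform grids in all dimensions, so the theorem needs some
restriction on the grid. Indeed, every positive definite form $Q$ belongs to a uniform grid. Take
\[
  Q(t)=\frac{t_0^2}{40}+\sqrt d\,R,\qquad R:=\sum_{i\ge1}\Big(t_i+\frac{t_0}d\Big)^2=\sum_{i\ge1}t_i^2-\frac{t_0^2}d .
\]
Here $a_{0i}=\sqrt d+O(1)$ and $a_{ij}=2\sqrt d$ for $1\le i<j$. As
$a^2\gamma(a^{-1/2})=a/12+O(1)$ for large $a$,
\[
  L(1)=\max_{Q(t)=1}\tfrac1{12}t_0^2\sqrt d\,R+O(d^{-1/2})\le\tfrac56+O(d^{-1/2}).
\]
So $\omega_*>1$ for large $d$. On the other hand, $t=2\pi(-1,\frac1d,\ldots,\frac1d)$ satisfies
$Q(t)=\pi^2/10<1$, $p(t)=0$ and $p(t+2\pi r_{01})>0$. Hence (i) or (ii) fails for $\lambda=1$, and
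$C(\mc T)>1>\omega_*^{-2}$.

Boundary conditions have been treated only for the grids of Theorem~\ref{thm:rect}. We do not know
whether the other constants of Theorem~\ref{thm:uniform} remain valid on bounded convex domains,
and we have not considered elements of higher degree.

\end{document}
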